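# The Sample Size Needed for Conditional Error Control in Gatekeeping Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Charu, Lu and Tian (2025) argue that inference for an outcome in a testing hierarchy should be valid given the earlier decisions. We ask how many patients this requires when the conditional tests themselves make those decisions. For $k$ jointly normal estimators with known correlation, we construct a randomized procedure that does not depend on the effect sizes and needs at most a constant multiple of the smallest possible sample size. The constant is uniform in $k$, the correlations, the effects and the level $\alpha$. We also identify the exact leading term whenever it dominates the usual logarithmic cost of multiplicity. With a common standardized effect $\tau$ and a common correlation $\rho>0$, the smallest sample size is asymptotic to $2\rho k\log(1/\alpha)/\tau^2$, whereas family-wise error control needs only order $\log k$. Iterating the truncated normal pivot attains this constant and gives exact conditional confidence bounds that agree with the decisions. Under a different correlation structure, randomized gates need order $\log k$ patients, while every procedure that requires a nonnegative primary estimate needs at least order $\sqrt k$.

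## 1 Introduction

### 1.1 Review

A serial gatekeeping procedure tests ordered hypotheses $H_1,\dots,H_k$ and stops at the first non-rejection. Unadjusted tests then control the family-wise error rate (FWER). Pan et al. (2025) point out that this offers little protection to a reader who considers $H_j$ only because its predecessors were rejected. They use the truncated normal pivot of Lee et al. (2016) to obtain confidence intervals that are valid given the earlier decisions.

In their hierarchy, those decisions come from unadjusted Wald tests. An outcome can therefore open the next gate even though its reported interval contains zero. If the reported conclusions are also to serve as the gates, the requirement becomes
$$\operatorname{pr}(H_j\text{ rejected}\mid H_1,\dots,H_{j-1}\text{ rejected})\le\alpha\quad\text{whenever }H_j\text{ is true}.\tag{1}$$
Each test now determines the selection event that its successors must condition on. We ask what (1) costs when all $k$ tests are designed together.

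Conditions of this form underlie alpha-investing (Foster and Stine, 2008). Fithian et al. (2015) construct independent null p-values for nested models, but hypotheses about distinct outcomes are not nested. For a given selection rule, Fithian, Sun and Taylor (2014) derive optimal unbiased tests, and Dzemski, Okui and Wang (2025) give conditional intervals after standard multiple tests. Conditioning can lead to infinite expected interval length (Kivaranovic and Leeb, 2021), and unconditional procedures can always match its rejections (Goeman and Solari, 2022). To our knowledge, the sample size required by (1) has not been determined.

One solution can be assembled from existing ideas. Let $\lambda_{\max}$ be the largest eigenvalue of the correlation matrix. Adding Gaussian noise, as in the whitening of Li and Fithian (2021), makes the statistics independent with variance $\lambda_{\max}$. For equal effects, the resulting sample size has order $\lambda_{\max}\{\log(1/\alpha)+\log k\}$. We show that the optimal order is $d\log(1/\alpha)+\log k$ for an explicit $d\le\lambda_{\max}$. We then obtain sharp results for arbitrary effects.

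Throughout, $\bar\Phi$ is the standard normal survival function, $z_p=\bar\Phi^{-1}(p)$ and $L=\log(1/\alpha)$.

### 1.2 Example 1: Wald Gates with Conditional Intervals

Let $X_1,\dots,X_k$ be standard normal with all correlations equal to $1/2$. This extends the first example of Pan et al. (2025) to $k$ outcomes. Given the Wald decisions $X_i>z_\alpha$ for $i<j$, their lower confidence bound for the $j$th mean is positive when $\bar\Phi(X_j)<\alpha\bar\Phi(a_j)$, where
$$a_1=-\infty,\qquad a_j=X_j-2\Big(\min_{i<j}X_i-z_\alpha\Big).$$
By inequality (S1) below, all $k$ bounds are positive once $\min_iX_i\ge c_0=z_\alpha+\sqrt{2L}$. Writing $X_i=(Z_0+Z_i)/\sqrt2$ with independent standard normal $Z_i$ shows that this event has probability at least
$$\tfrac12\bar\Phi\big(\sqrt2c_0+\sqrt{2\log k}\big)=k^{-1+o(1)}.$$

Consider a reader who continues only while the reported bounds are positive. The probability that all bounds are positive is the product of this reader's $k$ conditional error rates. The geometric mean of those rates therefore tends to one. Validity given the Wald decisions does not carry over to the decisions implied by the intervals.

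### 1.3 Example 2: A Linear Cost

Now let every $X_j$ have mean $\sqrt n\,\tau$, and let the common correlation be $\rho$. Under the global null, (1) allows all $k$ hypotheses to be rejected with probability at most $\alpha^k$. By the Neyman–Pearson lemma, rejecting them all with probability $1-\beta$ requires
$$n\tau^2\ge\frac{1+(k-1)\rho}{k}\,(z_{\alpha^k}+z_\beta)^2.\tag{2}$$
For fixed $\rho>0$, the right side is asymptotic to $2\rho kL$. This argument uses only one null distribution, while (1) constrains every configuration of the nuisance means. We will see that its constant is nevertheless attainable.

## 2 Methodology

Let $X\sim N(\mu,\Sigma)$ be the vector of $z$ statistics, where $\Sigma=(\sigma_{ij})$ is a correlation matrix. Here $\mu=\sqrt n\,\theta$, with $\theta$ the vector of standardized effects and $n$ treated as a real number. The hypotheses are $H_j:\mu_j\le0$.

A *procedure* is a sequence of measurable functions $1=r_0\ge r_1\ge\dots\ge r_k\ge0$. It rejects $H_1,\dots,H_j$ when an independent uniform variable falls below $r_j(X)$. It has *conditional level* $\alpha$ if (1) holds, that is,
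$$E_\mu r_j\le\alpha E_\mu r_{j-1}\quad\text{for all }j\text{ and all }\mu\text{ with }\mu_j\le0.\tag{3}$$
Its *power* is $E_\mu r_k$.

Write $\langle x,y\rangle=x^T\Sigma^{-1}y$, let $\|\cdot\|$ be the associated norm, and let $v_j=\Sigma e_j$. Then $\|v_j\|=1$ and $\langle v_j,x\rangle=x_j$. Vector inequalities are coordinatewise, $\mathbf 1$ is the vector of ones, and $\mathbf 1_S$ is the indicator vector of $S$.

**The iterated pivot.** Suppose that all correlations are nonnegative. For $u>z_\alpha$, put
$$\psi(u)=\bar\Phi^{-1}\{\bar\Phi(u)/\alpha\},\qquad\Delta(u)=u-\psi(u).$$
Let $r_j$ be the indicator of $A_j$, where $A_0=\mathbb R^k$ and
$$A_j=\{x:\ x_j>z_\alpha,\ \ x-\Delta(x_j)v_j\in A_{j-1}\}.\tag{4}$$
To test $H_j$, we thus divide its p-value by $\alpha$ and lower the other statistics along their regression lines. We reject if the weakened data still pass the earlier gates. For $k=2$, this is the one-sided test of Pan et al. (2025).

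**Soft gates.** For an arbitrary $\Sigma$, define $f_0=0$ and
$$f_j(x)=\max\Big[f_{j-1}(x),\ L+\inf_{t\ge0}\big\{f_{j-1}(x-tv_j)-tx_j+t^2/2\big\}\Big].\tag{5}$$
Given $\varepsilon\in(0,1]$, the soft gates are $r_j=e^{-g_j}$, where
$$g_j(x)=\min_y\Big\{(1+\varepsilon)f_j(y-\varepsilon^{-1}\mathbf 1)+\frac{\|x-(1+\varepsilon)y\|^2}{2\varepsilon}\Big\}.\tag{6}$$
Since $0=g_0\le g_1\le\dots\le g_k$, this defines a procedure. It depends only on $\Sigma$, $\alpha$ and $\varepsilon$. Randomizing a selection to help later inference is the approach of Tian and Taylor (2018), and the smoothing in (6) is the envelope of Moreau (1965).

## 3 Theoretical results

We use the following conditions.

* **(C1)** $\Sigma$ is known and positive definite, and $\theta_{\min}=\min_j\theta_j>0$.
* **(C2)** $0<\alpha\le0.05$, and the target power is $1-\beta$ with $0<\beta\le1/2$.
* **(C3)** $\sigma_{ij}\ge0$ for all $i,j$.

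Condition (C1) restricts only the alternative at which power is evaluated, so (3) is still required at every null mean. Condition (C2) serves to fix numerical constants. The main theorem does not use (C3).

Let $n^*(\theta)$ be the infimum of the $n$ for which some procedure of conditional level $\alpha$ has power at least $1-\beta$ at $\sqrt n\,\theta$. The procedure may be tailored to $\theta$ and $n$. Let $n_{\rm piv}(\theta)$ and $n_\varepsilon(\theta)$ be the smallest sample sizes beyond which (4) and (6), respectively, always have that power. Define
$$d=\max_{S\ne\emptyset}\frac{\mathbf 1_S^T\Sigma\mathbf 1_S}{|S|},\qquad D=\max_i\sum_{j\ge i}\sigma_{ij}.$$

**Proposition 1.** *Under (C1)–(C3), the iterated pivot has conditional level $\alpha$. On $A_{j-1}$ there is a lower confidence bound $\hat\ell_j$ such that $\hat\ell_j>0$ exactly when $X\in A_j$, and*
$$\operatorname{pr}_\mu(\hat\ell_j\le\mu_j\mid X\in A_{j-1})=1-\alpha\quad\text{for every }\mu.$$

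**Proposition 2.** *Under (C1)–(C3), with $\theta=\tau\mathbf 1$,*
$$\tau\sqrt{n_{\rm piv}}\le2\sqrt{LD}+\sqrt{2\log(k/\beta)}.$$
*Some ordering of the outcomes has $D\le d$. If all correlations equal $\rho$, then $d=1+(k-1)\rho$, and $2\sqrt{LD}$ can be replaced by $\sqrt{2L(d+\log d)}$.*

To describe the optimum, put
$$K(s,x)=s^Tx-\tfrac12s^T\Sigma s.$$
This is the increase in the $N(0,\Sigma)$ log density when $x$ is moved to $x-\Sigma s$. A *strategy* assigns to each $S\subseteq\{1,\dots,k\}$ a vector $s(S)\ge0$ that vanishes outside $S$, in such a way that $s_j(S)$ depends only on $S\cap\{j,\dots,k\}$. The *information per gate* is
$$I(x)=\sup_{\text{strategies}}\ \min_{S\ne\emptyset}\frac{K\{s(S),x\}}{|S|}.\tag{7}$$
This is the value of a finite convex program. One may picture an opponent revealing $S$ from the last outcome backwards, with each $s_j$ chosen before the earlier outcomes are revealed.

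The function $I$ is nondecreasing in each coordinate, and $I(cx)=c^2I(x)$ for $c>0$. Taking $S$ to be a singleton gives $I(\theta)\le\theta_{\min}^2/2$.

**Proposition 3.** *Under (C1),*
$$\frac{\tau^2}{2d}\le I(\tau\mathbf 1)\le\frac{2\tau^2}{d}.$$
*The left inequality is an equality if (C3) holds and $\Sigma$ has constant row sums.*

In particular, $I(\theta)>0$. Our main result is nonasymptotic.

**Theorem 3.1.** *Assume (C1) and (C2), and put $b=-\log(1-\beta)$. For every $\varepsilon\in(0,1]$, the soft gates have conditional level $\alpha$, and*
$$\sqrt{\frac L{I(\theta)}}-\frac{\sqrt{2b}}{\theta_{\min}}\le\sqrt{n^*}\le\sqrt{n_\varepsilon}\le(1+\varepsilon)\sqrt{\frac L{I(\theta)}}+\frac{1+\varepsilon^{-1}+\sqrt{2\log(k/\beta)}}{\theta_{\min}}.\tag{8}$$
*Moreover, for all $k$, $\Sigma$, $\theta$ and $\alpha$,*
$$n_\varepsilon\le\Big\{5+\varepsilon^{-1}+\sqrt{16+2\log(2/\beta)}\Big\}^2n^*.\tag{9}$$

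Fix $\beta$, and take any sequence of problems along which $L\theta_{\min}^2/\{I(\theta)\log(2k)\}\to\infty$. Since $\varepsilon$ is arbitrary, (8) gives
$$n^*(\theta)\sim\frac{\log(1/\alpha)}{I(\theta)},\qquad\limsup\frac{n_\varepsilon}{n^*}\le(1+\varepsilon)^2.$$
This covers every fixed problem as $\alpha\to0$. It also covers long, strongly correlated hierarchies at a fixed level.

**Corollary 3.2.** *Assume (C1) and (C2), and let $\theta=\tau\mathbf 1$.*

*(a) Up to factors depending only on $\beta$,*
$$n^*\tau^2\asymp d\log(1/\alpha)+\log k.$$
*Under (C3), the iterated pivot attains this order for a suitable ordering of the outcomes.*

*(b) If all correlations equal $\rho\in(0,1)$, and $k\to\infty$ with $\alpha,\beta,\rho$ fixed, then*
$$n^*\sim n_{\rm piv}\sim\frac{2\rho k\log(1/\alpha)}{\tau^2}.$$

For comparison, ordinary gatekeeping has power at least $1-\beta$ once $\tau\sqrt n\ge z_\alpha+\sqrt{2\log(k/\beta)}$, whatever the correlations.

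Soft gates have a positive probability of opening even when an estimate points in the wrong direction. The next result shows that a uniformly near-optimal procedure must sometimes do this. In its model, the primary outcome resembles a composite of many independent secondary outcomes.

**Theorem 3.3.** *Assume (C2), and let $k\ge2$ and $\theta=\tau\mathbf 1$ with $\tau>0$. Let $\sigma_{1j}=1/(2\sqrt{k-1})$ for $j\ge2$, with all other correlations zero. Then $n^*\tau^2\asymp L+\log k$. However, a procedure of conditional level $\alpha$ with $r_1(x)=0$ for $x_1<0$ can have power $1-\beta$ only if*
$$n\tau^2\ge L\sqrt{k-1}/12.$$
*The iterated pivot belongs to this class and attains the order $L\sqrt k$.*

## 4 Numerical illustration

Take $\alpha=0.025$, $\beta=0.2$ and $\rho=0.5$. Table 1 compares the necessary value (2) with $\{z_\alpha+\Phi^{-1}(0.8^{1/k})\}^2$. The latter suffices for ordinary gatekeeping by Slepian's inequality. The cost of (1) is already visible with three outcomes.

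**Table 1.** Bounds on $n\tau^2$, rounded to the nearest integer.

| $k$ | 1 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Sufficient for FWER control | 8 | 12 | 13 | 16 | 18 |
| Necessary for conditional control | 8 | 17 | 25 | 45 | 85 |

To illustrate (4), suppose $X=(3.0,3.0,2.8)$. Testing $H_2$ lowers the first statistic to $2.30$, so $H_1$ and $H_2$ are rejected. Testing $H_3$ lowers the first two statistics to $2.23$. Both still exceed $1.96$, so the test conditional on the Wald gates would reject $H_3$. Recursion (4) takes one more step, which lowers the first statistic to $1.11$, and it retains $H_3$.

## 5 Discussion

Under conditional error control, correlated outcomes draw on shared evidence, and each rejection uses up $\log(1/\alpha)$ units of it. The quantity $I(\theta)$ measures how much each patient contributes per gate. Our lower bounds also apply to any system of confidence intervals that has coverage given that all preceding lower limits are positive, because such a system defines tests satisfying (3).

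The soft gates are mainly a benchmark. They are randomized, they produce tests rather than intervals, and we do not claim that they can be computed efficiently for large $k$. The iterated pivot is deterministic and reaches all its decisions in $O(k^3)$ operations.

Two questions remain open. The first is the sharp sample size, for general $\Sigma$ and $\theta$, among procedures that reject only when the Wald test does. Theorem 3.3 shows that it can differ from $n^*$ in order. The second is the effect of estimating $\Sigma$. This needs a separate analysis, because the conditioning events here can have exponentially small probability.

## 6 Supplementary File

## S1. Technical proofs

### S1.1. Propositions

The hazard $\lambda=\phi/\bar\Phi$ is strictly increasing, so $\psi'(u)=\lambda(u)/\lambda\{\psi(u)\}>1$. Thus $\Delta$ is positive and decreasing. Also, $\bar\Phi(u)e^{u^2/2}$ is proportional to $1/\lambda(u)$ and hence decreasing. For $u\ge\sqrt{2L}$, it follows that
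$$\bar\Phi(u)\le\alpha\bar\Phi\big(\sqrt{u^2-2L}\big),\qquad u>z_\alpha,\qquad\Delta(u)\le u-\sqrt{u^2-2L}\le\sqrt{2L}.\tag{S1}$$

**Proof of Proposition 1.** Since $v_j\ge0$, the map $x\mapsto x-\Delta(x_j)v_j$ is continuous, preserves order and increases no coordinate. By induction, each $A_j$ is open, is closed under increasing any coordinate, and lies in $A_{j-1}$.

The residual $T=X-X_jv_j$ is independent of $X_j$. When $X\in A_{j-1}$, the set $\{u:T+uv_j\in A_{j-1}\}$ is an interval $(a_j,\infty)$ with $-\infty\le a_j<X_j$. Given $T$ and $X\in A_{j-1}$, the law of $X_j$ is $N(\mu_j,1)$ truncated to that interval. Therefore
$$V_j(m)=\frac{\bar\Phi(X_j-m)}{\bar\Phi(a_j-m)}$$
is conditionally uniform at $m=\mu_j$.

The function $V_j$ increases strictly from $0$ to $1$. The solution $\hat\ell_j$ of $V_j(\hat\ell_j)=\alpha$ thus has the stated coverage. We have $\hat\ell_j>0$ exactly when $V_j(0)<\alpha$. This means $X_j>z_\alpha$ and $\psi(X_j)>a_j$, which is the event $X\in A_j$. When $\mu_j\le0$, that event implies noncoverage, so (3) holds. ∎

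**Proof of Proposition 2.** If $s>0$ and $u\ge s/2+L/s$, then $u\ge\sqrt{2L}$ and $s^2-2us+2L\le0$. Hence $\Delta(u)\le s$ by (S1).

Take $s=\sqrt{L/D}$ and $x\ge2\sqrt{LD}\,\mathbf 1$, and run (4) backwards from $k$. If all previous shifts were at most $s$, then coordinate $j$, when it is reached, is at least
$$2\sqrt{LD}-(D-1)s=s+L/s.$$
It therefore exceeds $z_\alpha$, and its shift is also at most $s$. Thus $x\in A_k$. A union bound gives $X\ge\mu-\sqrt{2\log(k/\beta)}\,\mathbf 1$ with probability at least $1-\beta$, which proves the first claim.

Every nonempty $S$ contains an $i$ with $\sum_{j\in S}\sigma_{ij}\le d$. Repeatedly placing such an $i$ first among the remaining outcomes gives $D\le d$. This is the peeling order used for densest subgraphs (Charikar, 2000).

For equal correlations, put $d_j=1+(j-1)\rho$ and $m_j=\{2L(d_j+\log d_j)\}^{1/2}$. We show that $\min_{i\le j}x_i\ge m_j$ implies $x\in A_j$. For $j=1$, this follows from (S1). For $j>1$, let $s=m_j-\sqrt{m_j^2-2L}$. Then
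$$\Delta(x_j)\le s,\qquad2m_js=s^2+2L,\qquad s^2\le4L^2/m_j^2\le2L/d_j.$$
Since $\log d_j-\log d_{j-1}\ge\rho/d_j$,
$$(m_j-\rho s)^2=m_j^2-2\rho L-\rho(1-\rho)s^2\ge2L\Big(d_{j-1}+\log d_j-\frac\rho{d_j}\Big)\ge m_{j-1}^2.$$
As $m_j-\rho s\ge0$, the first $j-1$ coordinates of $x-\Delta(x_j)v_j$ are at least $m_{j-1}$. Induction and the same union bound finish the proof. ∎

**Proof of Proposition 3.** The strategy $s(S)=(\tau/d)\mathbf 1_S$ gives $K\{s(S),\tau\mathbf 1\}\ge\tau^2|S|/(2d)$.

Conversely, suppose that $(\Sigma w)_i\ge\tau$ for all $i\in S$. Every $s\ge0$ supported on $S$ then satisfies
$$K(s,\tau\mathbf 1)\le s^T\Sigma w-\tfrac12s^T\Sigma s\le\tfrac12w^T\Sigma w.$$
Let $S$ attain the maximum defining $d$. Removing any $i\in S$ gives
$$d|S|-2(\Sigma\mathbf 1_S)_i+1\le d(|S|-1),$$
so $(\Sigma\mathbf 1_S)_i\ge d/2$. Taking $w=(2\tau/d)\mathbf 1_S$ proves the upper bound.

If the entries of $\Sigma$ are nonnegative and its row sums are constant, those sums equal $d$. Taking $S=\{1,\dots,k\}$ and $w=(\tau/d)\mathbf 1$ then gives $I(\tau\mathbf 1)\le\tau^2/(2d)$. ∎

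### S1.2. Main theorem

For a finite convex function $F$ on $\mathbb R^k$, write $F^*(\mu)=\sup_x\{\langle\mu,x\rangle-F(x)\}$. We use three standard facts (Moreau, 1965; Rockafellar, 1970), all with respect to $\langle\cdot,\cdot\rangle$.

1. $F$ has a subgradient at every point.
2. $F^{**}=F$.
3. For $\kappa>0$, the function $x\mapsto\min_y\{F(y)+\kappa\|x-y\|^2/2\}$ is convex and has a $\kappa$-Lipschitz gradient.

**Lemma S1.** *The functions $F_j=f_j+\|\cdot\|^2/2$ and $M_j(x)=\inf_{t\ge0}F_{j-1}(x-tv_j)$ are finite and convex, and $F_j=\max(F_{j-1},L+M_j)$. Furthermore,*
$$f_k(x)=\inf_{\text{strategies}}\ \max_{S\subseteq\{1,\dots,k\}}\big[L|S|-K\{s(S),x\}\big].\tag{S2}$$
*Consequently, $f_k$ is nonincreasing in each coordinate, and $f_k(x)=0$ if and only if $I(x)\ge L$.*

*Proof.* We have $0\le f_j\le jL$. The recursion for $F_j$ follows from (5) and the identity $\|x-tv_j\|^2=\|x\|^2-2tx_j+t^2$. Maxima and partial minimization preserve convexity.

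A strategy on $\{1,\dots,j\}$ consists of a number $t\ge0$ and two freely chosen strategies $s^0,s^1$ on $\{1,\dots,j-1\}$. It uses $s^0(S)$ when $j\notin S$, and $te_j+s^1(S\setminus\{j\})$ when $j\in S$. Since
$$K(te_j+s,x)=tx_j-t^2/2+K(s,x-tv_j),$$
the right side of (S2), with $j$ in place of $k$, obeys (5). This proves (S2). The last two assertions follow from $s(S)\ge0$ and from (7). ∎

**Lemma S2.** *Every procedure of conditional level $\alpha$ satisfies*
$$E_\mu r_k\le\exp\Big[-\min_x\big\{f_k(x)+\|x-\mu\|^2/2\big\}\Big].$$

*Proof.* We may assume that $r_k$ is not zero almost everywhere. Then
$$\Lambda_j(\mu)=\log E_0\{r_j(X)e^{\langle\mu,X\rangle}\}=\log E_\mu r_j+\|\mu\|^2/2$$
is finite and convex. We prove by induction that $\Lambda_j^*\ge F_j$, or equivalently $\Lambda_j\le F_j^*$. Equality holds for $j=0$.

Assume the claim for $j-1$. Since $\Lambda_j\le\Lambda_{j-1}$, we have $\Lambda_j^*\ge F_{j-1}$.

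Fix $x$, and let $\nu$ be a subgradient of $M_j$ at $x$. Because $M_j(x+v_j)\le M_j(x)$, we have $\nu_j=\langle\nu,v_j\rangle\le0$. Thus $\nu$ satisfies $H_j$, and (3) applies at $\nu$. Using also $F_{j-1}\ge M_j$, we obtain
$$\Lambda_j(\nu)+L\le\Lambda_{j-1}(\nu)\le F_{j-1}^*(\nu)\le M_j^*(\nu)=\langle\nu,x\rangle-M_j(x).$$
Hence $\Lambda_j^*(x)\ge L+M_j(x)$, which completes the induction. Subtracting $\|\mu\|^2/2$ from both sides of $\Lambda_k(\mu)\le F_k^*(\mu)$ proves the lemma. ∎

The next lemma uses the second-moment method for sparse mixtures (see Ingster and Suslina, 2003).

**Lemma S3.** *Assume (C2). Suppose that a procedure of conditional level $\alpha$ has power at least $1/2$ at some $\mu\ge\mathbf 1$. Then the $i$th smallest coordinate of $\mu$ satisfies $\mu_{(i)}^2\ge(\log i)/4$.*

*Proof.* Fix $t\ge1$, and let $J=\{j:\mu_j^2\le t\}$ and $N=|J|$. It suffices to prove that $N\le e^{4t}$. We may assume $N\ge1$.

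For $i\in J$, let $B_i=\{j\in J:\sigma_{ij}>1/(4t)\}$. The vector $\nu=\mu-4t^{3/2}v_i$ satisfies $H_j$ for every $j\in B_i$. Iterating (3) gives $E_\nu r_k\le\alpha^{|B_i|}$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le(E_\mu r_k)^2\le e^{\|\mu-\nu\|^2}E_\nu r_k\le e^{16t^3-L|B_i|}.$$
Since $L\ge\log20$, we get $|B_i|\le6t^3$.

Let $W$ be the likelihood ratio of the mixture $N^{-1}\sum_{j\in J}N(\mu-\mu_jv_j,\Sigma)$ with respect to $N(\mu,\Sigma)$. Then
$$E_\mu W^2=N^{-2}\sum_{i,j\in J}e^{\mu_i\mu_j\sigma_{ij}}\le e^{1/4}+6t^3e^t/N.$$
Each mixture component satisfies a null hypothesis, so $E_\mu(r_kW)\le\alpha$. Therefore
$$0.45\le E_\mu\{(r_k-\tfrac12)(1-W)\}\le\tfrac12(E_\mu W^2-1)^{1/2}.$$
Thus $E_\mu W^2\ge1.81$, and $N\le12t^3e^t\le e^{4t}$. ∎

**Proof of Theorem 3.1.**

*Step 1: conditional level.* Put $\kappa=(1+\varepsilon)/\varepsilon$ and
$$\tilde F_j(y)=(1+\varepsilon)\{f_j(y-\varepsilon^{-1}\mathbf 1)+\|y\|^2/2\}.$$
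This function is convex, because it differs from $(1+\varepsilon)F_j(y-\varepsilon^{-1}\mathbf 1)$ by an affine function. By (5),
$$\tilde F_j(y)\ge(1+\varepsilon)L+\inf_{t\ge0}\{\tilde F_{j-1}(y-tv_j)+\kappa t\}.$$
Expanding the squares in (6) shows that
$$G_j(x):=g_j(x)+\|x\|^2/2=\min_y\{\tilde F_j(y)+\kappa\|x-y\|^2/2\}.$$
So $G_j$ is convex with a $\kappa$-Lipschitz gradient. Interchanging the infima over $y$ and $t$ gives
$$G_j(x)\ge(1+\varepsilon)L+\inf_{t\ge0}\{G_{j-1}(x-tv_j)+\kappa t\}.\tag{S3}$$

Fix $\mu$ with $\mu_j\le0$. Up to a factor that does not depend on $i$,
$$E_\mu r_i\propto\int e^{-G_i(x)+\langle\mu,x\rangle}\,dx.$$
We compare these integrals for $i=j-1$ and $i=j$ on each line $x=w+uv_j$ with $w_j=0$. Put
$$h(u)=G_{j-1}(w+uv_j)-\mu_ju,\qquad\tilde h(u)=\inf_{t\ge0}\{h(u-t)+\kappa t\}.$$
Since $\mu_j\le0$, (S3) implies
$$G_j(w+uv_j)-\mu_ju\ge(1+\varepsilon)L+\tilde h(u).$$

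The function $h$ is convex, grows at least quadratically and has a $\kappa$-Lipschitz derivative. Choose $u_0$ with $h'(u_0)=\kappa$. Then $\tilde h=h$ to the left of $u_0$, and $\tilde h(u)=h(u_0)+\kappa(u-u_0)$ to its right. Also $h'\ge0$ on $[u_0-1,u_0]$, so $\int e^{-h}\ge e^{-h(u_0)}$. Hence
$$\int e^{-\tilde h}\le\int e^{-h}+\frac{e^{-h(u_0)}}\kappa\le(1+\varepsilon)\int e^{-h}.$$
Multiplying by $e^{\langle\mu,w\rangle}$, integrating over $w$ and using $L\ge1$, we obtain
$$E_\mu r_j\le(1+\varepsilon)e^{-(1+\varepsilon)L}E_\mu r_{j-1}\le\alpha E_\mu r_{j-1}.$$

*Step 2: upper bound.* Let $x^*=\sqrt{L/I(\theta)}\,\theta$, so that $I(x^*)=L$. By Lemma S1, $f_k(x)=0$ for $x\ge x^*$. Taking $y=x/(1+\varepsilon)$ in (6) shows that $r_k(x)=1$ whenever $x\ge(1+\varepsilon)x^*+\kappa\mathbf 1$.

Let $q$ be the upper $\beta$ quantile of $\max_jZ_j/\theta_j$, where $Z\sim N(0,\Sigma)$. By symmetry, $X\ge(\sqrt n-q)\theta$ with probability $1-\beta$. Thus
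$$\sqrt{n_\varepsilon}\le(1+\varepsilon)\sqrt{L/I(\theta)}+\kappa/\theta_{\min}+q.\tag{S4}$$
A union bound gives $q\le\sqrt{2\log(k/\beta)}/\theta_{\min}$. This proves the last inequality in (8), and the middle one follows from Step 1.

*Step 3: lower bound.* Suppose that a procedure of conditional level $\alpha$ has power at least $1-\beta$ at $\mu=\sqrt n\,\theta$. Put $c=\sqrt{2b}$. By Lemma S2, there is an $x$ with
$$a:=\|x-\mu\|\le c,\qquad f_k(x)\le(c^2-a^2)/2.$$
Since $x_j-\mu_j=\langle v_j,x-\mu\rangle\le a$, the point $y=\mu+a\mathbf 1$ also satisfies $f_k(y)\le(c^2-a^2)/2$.

Let $\eta=c-a$. Given a strategy, add $\eta e_j$ to $s(S)$ for each nonempty $S$, where $j=\max S$. The result is again a strategy. Since $y_j\ge a$,
$$
\begin{aligned}
K(s+\eta e_j,\,y+\eta\mathbf 1)&=K(s,y)+\eta y_j+\frac{\eta^2}2+\eta\sum_i(1-\sigma_{ij})s_i\\
&\ge K(s,y)+\frac{c^2-a^2}2.
\end{aligned}
$$
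By (S2), $f_k(\mu+c\mathbf 1)=0$. Therefore
$$L\le I(\mu+c\mathbf 1)\le(\sqrt n+c/\theta_{\min})^2I(\theta),$$
which proves the first inequality in (8).

*Step 4: uniform comparison.* Keep $n$ and $\mu$ as in Step 3. Recall that $I(\theta)\le\theta_{\min}^2/2$, $L\ge\log20$ and $b\le\log2$. Step 3 then gives
$$\sqrt{L/I(\theta)}\le2\sqrt n,\qquad\sqrt n\,\theta_{\min}\ge\sqrt{2L}-\sqrt{2b}>1.$$
Let $Q=\sqrt{16+2\log(2/\beta)}$. By Lemma S3,
$$\operatorname{pr}\Big(\max_j\frac{Z_j}{\mu_j}>Q\Big)\le\sum_ie^{-Q^2\mu_{(i)}^2/2}\le\frac\beta2\sum_ii^{-2}<\beta.$$
Hence $q\le Q\sqrt n$. Substituting these three bounds in (S4) gives $\sqrt{n_\varepsilon}\le(5+\varepsilon^{-1}+Q)\sqrt n$. Taking the infimum over $n$ proves (9). ∎

### S1.3. Consequences

**Proof of Corollary 3.2.** Step 4 and Proposition 3 give $n^*\tau^2\ge dL/8$. Step 4 and Lemma S3 give $n^*\tau^2\ge(\log k)/4$. The upper bounds in (a) follow from (8) with $\varepsilon=1$ and from Propositions 2 and 3.

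In case (b), $I(\tau\mathbf 1)=\tau^2/(2d)$ with $d=1+(k-1)\rho$. Thus
$$\sqrt{2Ld}-\sqrt{2b}\le\tau\sqrt{n^*}\le\tau\sqrt{n_{\rm piv}}\le\sqrt{2L(d+\log d)}+\sqrt{2\log(k/\beta)}.$$
Both ends are asymptotic to $\sqrt{2\rho kL}$. ∎

**Proof of Theorem 3.3.** Put $m=k-1$. The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$, so $1\le d\le3/2$. Corollary 3.2(a) gives the order of $n^*$. Since $D=1+\sqrt m/2$, Proposition 2 gives the claim about the iterated pivot.

Now let a procedure in the stated class have power at least $1-\beta$ at $\mu=u\mathbf 1$, where $u=\sqrt n\,\tau$. Step 4 above gives $u>1$. The vector $\nu=\mu-2u\sqrt m\,v_1$ has $\nu_j=0$ for $j\ge2$, and $-2u\sqrt m\le\nu_1<0$. By (3),
$$E_\nu r_k\le\alpha^mE_\nu r_1\le\alpha^m\operatorname{pr}_\nu(X_1\ge0)\le\alpha^me^{-\nu_1^2/2}.$$
The likelihood ratio of $\mu$ to $\nu$ is $\phi(x_1-u)/\phi(x_1-\nu_1)$. On $0\le x_1\le2u$, it is at most
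$$\exp\{(2u+|\nu_1|)^2/2\}\le\exp(\nu_1^2/2+6u^2\sqrt m).$$
Since $r_k=0$ for $x_1<0$,
$$\tfrac12\le E_\mu r_k\le\bar\Phi(u)+\alpha^me^{6u^2\sqrt m}.$$
As $\bar\Phi(u)<1/6$, we conclude that $6u^2\sqrt m\ge mL-\log3\ge mL/2$. Hence $u^2\ge L\sqrt m/12$. ∎

## References

Charikar, M. (2000). Greedy approximation algorithms for finding dense components in a graph. *Proceedings of APPROX 2000*, 84–95.

Dzemski, A., R. Okui, and W. Wang (2025). Inference on effect size after multiple hypothesis testing. arXiv:2503.22369.

Fithian, W., D. Sun, and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.

Fithian, W., J. Taylor, R. Tibshirani, and R. J. Tibshirani (2015). Selective sequential model selection. arXiv:1512.02565.

Foster, D. P. and R. A. Stine (2008). α-investing: a procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society, Series B* 70, 429–444.

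Goeman, J. and A. Solari (2022). On selecting and conditioning in multiple testing and selective inference. arXiv:2207.13480.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kivaranovic, D. and H. Leeb (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* 116, 845–857.

Lee, J. D., D. L. Sun, Y. Sun, and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics* 44, 907–927.

Li, X. and W. Fithian (2021). Whiteout: when do fixed-X knockoffs fail? arXiv preprint.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93, 273–299.

Pan, T., V. Charu, Y. Lu, and L. Tian (2025). Conditional inference for secondary outcomes based on the testing result for the primary outcome in clinical trials. arXiv preprint.

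Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *Annals of Statistics* 46, 679–710.
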